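# The Critical Weight of $L_1/L_2$ Minimization: NP-Hardness Begins Where the Bound Theory Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with an $L_1/L_2$ penalty of weight $\gamma$ has been studied through bounds on its solutions and, separately, through NP-hardness. We show that the two subjects meet at a sharp threshold. Consider an arbitrary observation $b$ and a sensing matrix with unit columns and coherence at most $\mu$. For every $\mu\in(0,1]$, the ratio $\gamma/\|b\|^2$ has a critical value $g_c(\mu)$. Above it, global minimizers exist, obey dimension-free bounds on their norm and sparsity, and can be computed in polynomial time. Below it, the problem is strongly NP-hard.

We also locate the threshold. With no restriction on the coherence, it equals $(1+\sqrt2)/2$. We determine it exactly for infinitely many $\mu$, and up to a factor $1+O(\mu^2)$ as $\mu\to0$, where $g_c(\mu)\sim\sqrt{\mu/3}$. Norm bounds alone have a smaller threshold, asymptotic to $\sqrt\mu/2$.

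**Index Terms:** sparse recovery, norm ratio, mutual coherence, bound theory, strong NP-hardness.

## I. Introduction

Sparse recovery seeks a vector $x$ with few nonzero entries that explains an observation $b\approx Ax$. Minimizing the number of nonzero entries is NP-hard [1], so this number is usually replaced by a surrogate. A popular choice for coherent matrices is the scale-invariant ratio $\rho(x)=\|x\|_1/\|x\|_2$ [2], [3]. It leads to the unconstrained model

$$\min_{x\in\mathcal X}\ F(x):=\gamma\rho(x)+\tfrac12\|Ax-b\|_2^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $b\ne0$, $\gamma>0$, and $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$.

### A. Motivation and related works

For the $L_p$ penalty with $0<p<1$, Chen, Xu and Ye [4] developed a bound theory for the nonzero entries of solutions. Strong NP-hardness was proved in [5], [6]. Chen, Ge, Wang and Ye [6] also gave weights that guarantee a prescribed sparsity.

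Tao, Zhang and Zhao [7] brought both themes to $L_1/L_2$ minimization, and their paper is our starting point. Their reductions for (1) use unnormalized matrices, and $\gamma/\|b\|^2$ tends to zero with the dimension. Their radius for local minimizers is $\|b\|/\sqrt\sigma$, where $\sigma$ is the least nonzero eigenvalue of $A^\top A$. This radius is valid when $A$ has full column rank, but not in general. For $A=(1,1)$ and $b=1$ it equals $1/\sqrt2$, although $(1,0)^\top$ is a minimizer.

Existence of minimizers under a spherical section property was studied in [8], [9], and the case $A=I$ was solved analytically in [9], [10]. On the hardness side, Bhattiprolu [11] proved almost polynomial inapproximability of the ratio over a subspace, assuming that NP is not contained in randomized quasipolynomial time. Ouyang and Yates [12] proved NP-hardness of the $L_1-L_2$ model for a range of weights, and Çivril [13] related coherence to the hardness of sparse approximation. To our knowledge, no earlier work identifies the weights at which (1) becomes hard, or derives hardness from the failure of a bound.

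### B. This paper

Fix one of the two choices of $\mathcal X$. For $\mu\in(0,1]$ and $g>0$, let $\mathcal P(\mu,g)$ consist of all instances of (1), with any $m$ and $n$, such that

$$\|a_i\|=1,\qquad |a_i^\top a_j|\le\mu\ \ (i\ne j),\qquad \gamma\ge g\|b\|^2,$$

where the $a_i$ are the columns of $A$.

**Definition 1.** The class $\mathcal P(\mu,g)$ is *bounded* if there is a constant $M$ such that each of its instances has a global minimizer, and every global minimizer satisfies $\|x\|\le M\|b\|$ and $\|x\|_0\le M$. The *critical weight* is

$$g_c(\mu):=\inf\{g>0:\ \mathcal P(\mu,g)\text{ is bounded}\}.$$

A bounded class can be solved by enumerating supports. We ask two questions.

- *Can the model remain tractable after the bounds have failed?*
- *At which weight do they fail?*

Our answer to the second question uses the number $K=1+1/\mu$, the functions

$$h(t)=1+\mu-\mu t^2,\qquad B(t)=\frac{(1+\mu)(t+1)}{2t^2},\qquad f(t)=\frac{B(t)h(t)}{\mu}+\frac1{B(t)},$$

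and the two weights

$$g_0(\mu)=B(\sqrt K)=\frac1{2(\sqrt K-1)},\qquad \bar g(\mu)=\max_{1\le t\le\sqrt K}\frac1{f(t)}.$$

Since $h(\sqrt K)=0$, we have $\bar g\ge g_0$.

### C. Our contributions

- **Bounds.** We give an explicit norm bound for $g>g_0$ and an explicit sparsity bound for $g>\bar g$. The threshold $g_0$ is sharp whenever $1/\mu$ is an integer.
- **A dichotomy for every coherence.** The class $\mathcal P(\mu,g)$ is solvable in polynomial time if $g>g_c(\mu)$, and is strongly NP-hard if $g<g_c(\mu)$. The proof converts any sequence of counterexamples to the bounds into a reduction.
- **The value of the threshold.** We prove that $g_c=\bar g$ for $\mu=1,\frac12,\dots,\frac16$ and along a sequence of coherences tending to zero. As $\mu\to0$, we have $g_c=(1-O(\mu^2))\,\bar g\sim\sqrt{\mu/3}$.

All statements hold for both choices of $\mathcal X$.

### D. Organization

Section II fixes notation and proves four lemmas. Section III develops the bound theory. Section IV proves the dichotomy, and Section V evaluates the critical weight. Section VI concludes.

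## II. Preliminary

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e$ for an all-ones vector and $e_i$ for a coordinate vector. As in [9], we set $\rho(0)=1$, which makes $F$ lower semicontinuous. Minimizers are global unless stated otherwise. The dynamic range of a vector is the ratio of its largest to its smallest nonzero magnitude. For $x\neq0$, put

$$\lambda(x)=\frac{\gamma}{\|x\|},\qquad \kappa(x)=\frac{\gamma\rho(x)}{\|x\|^2}=\frac{\lambda(x)^2\rho(x)}{\gamma}. \tag{2}$$

The substitution $(x,b,\gamma)\mapsto(tx,tb,t^2\gamma)$ multiplies $F$ by $t^2$, so we may normalize $\|b\|=1$. Vectors are padded with zeros when coordinates are added.

We use two classical results.

1. *Exact Cover by 3-Sets* (X3C) is NP-complete [14]. Given $p\ge q$ triples in a set of $3q$ elements, it asks whether $q$ of the triples partition the set.
2. For first-order formulas over the reals with a fixed number of variables and bounded degree, one can decide satisfiability, and compute an algebraic solution if there is one, in time polynomial in the bit length [15].

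### B. Preparatory lemmas

Throughout this subsection, $A$ has unit columns and coherence at most $\mu$. The first inequality below underlies the spark bound of [16].

**Lemma 1.** *For all $x$, we have $\|Ax\|^2\ge h(\rho(x))\|x\|^2$. In $\mathcal P(\mu,g)$, the inequality $F(x)\le F(0)$ implies $\rho(x)\le\rho_g:=1+1/(2g)$.*

*Proof.* Expanding the square gives $\|Ax\|^2\ge\|x\|^2-\mu(\|x\|_1^2-\|x\|^2)$. The second claim follows from $F(0)=\gamma+\|b\|^2/2$. ∎

Next we record the optimality conditions; compare [7]. Let $\varphi$ be the absolute value, redefined as $+\infty$ on negative numbers if $\mathcal X=\mathbb R^n_+$.

**Lemma 2.** *Let $x\ne0$ be a minimizer with support $\Lambda$. Put $w=b-Ax$, $\lambda=\lambda(x)$ and $\kappa=\kappa(x)$. Then:*

(i) *$a_i^\top w+\kappa x_i\in\lambda\,\partial\varphi(x_i)$ for every $i$;*

(ii) *$w^\top Ax=0$;*

(iii) *$\|Av\|^2\ge\kappa\|v\|^2$ for every $v\perp x$ supported in $\Lambda$.*

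*Proof.* Item (i) says that the feasible directional derivatives along $\pm e_i$ are nonnegative. Item (ii) follows by differentiating $F(tx)$ at $t=1$. For $v$ as in (iii) and small $|t|$,

$$\rho(x+tv)=\frac{\|x\|_1+t\,\mathrm{sign}(x)^\top v}{\sqrt{\|x\|^2+t^2\|v\|^2}}.$$

Hence the second derivative of $F(x+tv)$ at $t=0$ is $\|Av\|^2-\kappa\|v\|^2$. ∎

**Lemma 3.** *In Lemma 2, suppose that $s=|\Lambda|\ge2$, and let $\bar a=A\,\mathrm{sign}(x)/s$. Then*

$$\|\bar a\|^2\le\|A^\top\bar a\|_\infty\le\mu+\frac{1-\mu}s,\qquad \bar a^\top w=\lambda\Big(1-\frac{\rho(x)^2}s\Big),\qquad \Big(1-\frac2s\Big)\kappa\le1-\|\bar a\|^2.$$

*Proof.* The first claim holds because $\bar a$ is an average of $s$ distinct signed columns. For the second, multiply Lemma 2(i) by $\mathrm{sign}(x_i)$ and average over $\Lambda$.

For the third, note that $A_\Lambda^\top A_\Lambda$ has trace $s$. Compute this trace in an orthonormal basis that contains $\mathrm{sign}(x)/\sqrt s$ and $s-2$ further vectors orthogonal to $x$. The first vector contributes $s\|\bar a\|^2$, and each of those $s-2$ vectors contributes at least $\kappa$. ∎

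**Lemma 4.** *Let $2\le k<K$, $\nu=\sqrt k$ and $h_k=h(\nu)$. Suppose that $\|A^\top b\|_\infty\le h_k$ and $\gamma\le kh_kB(\nu)$. Then every $x$ with $\rho(x)\le\nu$ satisfies*

$$F(x)\ge\gamma\nu+\tfrac12\|b\|^2-\tfrac12kh_k.$$

*Proof.* Write $\rho=\rho(x)$ and $r=\|x\|$. By Lemma 1,

$$F(x)-\tfrac12\|b\|^2\ge\gamma\rho+\tfrac12h(\rho)r^2-h_k\rho r\ge\gamma\rho-\frac{h_k^2\rho^2}{2h(\rho)}.$$

The last expression is concave on $[1,\nu]$, since $\rho^2/h(\rho)$ is a power series with nonnegative coefficients. Its endpoint values are $\gamma-h_k^2/2$ and $\gamma\nu-kh_k/2$. Because $k-h_k=(1+\mu)(k-1)$, the assumption on $\gamma$ says exactly that the first value is at least the second. ∎

## III. Bound Theory for $L_1/L_2$ Minimization

We first bound the norm of a minimizer and then the size of its support.

### A. Uniform upper bound on the norm

**Theorem 1.** *Let $g>g_0(\mu)$, and let $t_g\in(0,\sqrt K)$ solve $B(t_g)=g$. Every instance in $\mathcal P(\mu,g)$ has a minimizer, and every minimizer satisfies*

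$$\|x\|^2\le\max\{1,\,1/h(t_g)\}\,\|b\|^2.$$

*Proof.* Let $\|b\|=1$. Since $\rho_g<\sqrt K$, Lemma 1 shows that the set $\{F\le F(0)\}$ is compact. Hence a minimizer $x$ exists. If $\|x\|_0\le1$, then $\|x\|\le1$.

Otherwise, put $\rho=\rho(x)>1$, $r=\|x\|$ and $c=\|Ax\|^2$. Lemma 2(ii) gives $c=b^\top Ax\le1$ and $F(x)=\gamma\rho+(1-c)/2$. Some index in the support satisfies $\mathrm{sign}(x_i)a_i^\top b\ge c/(\rho r)$. Comparing $x$ with the feasible point $(a_i^\top b)e_i$ and using Lemma 1, we get

$$2\gamma(\rho-1)\le c-\frac{c^2}{\rho^2r^2}\le c\Big(1-\frac{h(\rho)}{\rho^2}\Big)=c(1+\mu)\Big(1-\frac1{\rho^2}\Big).$$

Thus $\gamma\le cB(\rho)$. Both $B$ and $h$ are decreasing, so there is a number $t$ with

$$B(t)=\gamma/c,\qquad \rho\le t\le t_g,\qquad r^2\le c/h(t). \tag{3}$$

In particular, $r^2\le1/h(t_g)$. ∎

The next example uses an equiangular system, of the kind that shows the sharpness of coherence conditions for recovery [17].

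**Example 1.** Let $k$ be an integer with $2\le k<K$. Choose $A$ with $k$ columns such that

$$A^\top A=(1+\mu)I-\mu ee^\top. \tag{4}$$

The least eigenvalue of this matrix is $h_k$, with eigenvector $e$. Take $b=Ae$ and $\gamma=B(\sqrt k)\|b\|^2$. Then $\|b\|^2=kh_k$, and $e$ is a minimizer by Lemma 4. Since $\|e\|^2=\|b\|^2/h_k$, the bound of Theorem 1 is attained.

Now take $k=\lceil K\rceil$, and carry out the same construction with a coherence $\mu'$ that increases to $1/(k-1)\le\mu$. Then $\|e\|/\|b\|\to\infty$, while $\gamma/\|b\|^2\to1/(2(\sqrt k-1))$. No uniform norm bound holds below this limit, and therefore

$$g_c(\mu)\ge\frac1{2\big(\sqrt{\lceil K\rceil}-1\big)}. \tag{5}$$

The right-hand side is asymptotic to $g_0(\mu)$ as $\mu\to0$, and equals $g_0(\mu)$ when $1/\mu$ is an integer.

**Remark 1.** No weight yields a uniform bound for *local* minimizers. In the second family of Example 1, take $\gamma=1$ instead. The gradient of $F$ vanishes at $e$, and the Hessian $A^\top A-k^{-1/2}(I-ee^\top/k)$ is positive definite. Yet both $\gamma/\|b\|^2$ and $\|e\|/\|b\|$ tend to infinity.

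### B. Uniform upper bound on the number of nonzero entries

As in sparsity estimates for the Lasso [18], we use the correlation between the active columns and the residual.

**Theorem 2.** *If $g>\bar g(\mu)$, then every minimizer of every instance in $\mathcal P(\mu,g)$ satisfies*

$$\|x\|_0\le\frac{3+\mu}{\mu\,(1-\bar g/g)}.$$

*Consequently, $g_c(\mu)\le\bar g(\mu)$.*

*Proof.* Assume that $s=\|x\|_0\ge2$, and keep the notation of the preceding proof. The residual has squared norm $1-c$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\Big(1-\frac{\rho^2}s\Big)^2\le\frac{\mu r^2(1-c)}{\gamma^2}\Big(1+\frac{1-\mu}{\mu s}\Big).$$

By (3) and the inequality $1/\gamma\le(\bar g/g)f(t)$,

$$\frac{\mu r^2(1-c)}{\gamma^2}\le\frac{\mu}{B(t)h(t)}\Big(\frac1\gamma-\frac1{B(t)}\Big)\le\frac{\bar g}g.$$

Since $\rho^2\le K$, we obtain $1-2K/s\le\bar g/g+(1-\mu)/(\mu s)$. Rearranging gives the bound. Together with Theorem 1, it shows that the class is bounded. ∎

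**Remark 2.** For any matrix with unit columns, $\gamma>\frac{1+\sqrt2}2\|b\|^2$ forces every minimizer to have at most one nonzero entry. To see this, let $\|b\|=1$, $\|x\|_0\ge2$ and $|x_i|=\|x\|_\infty$, and put $t=\min\{1,\|x\|_1/|x_i|-1\}$. Then

$$\rho(x)\ge\sqrt{1+t}\ge1+(\sqrt2-1)t.$$

Replacing $x$ by the best nonnegative multiple of $x_ie_i$ therefore lowers the penalty by more than $t/2$.

It raises the loss by at most $t/2$. This is clear if $t=1$. If $t<1$, the angle between $Ax$ and $x_ia_i$ is at most $\arcsin t$. The squared distance from $b$ to a ray is the squared sine of their angle, with the angle truncated at $\pi/2$. The claim now follows from $\sin^2\psi-\sin^2\phi\le|\sin(\psi-\phi)|$.

## IV. Hardness Below the Critical Weight

We first show that a failure of the bounds allows arbitrarily many nearly active columns to be appended to an instance. We then encode X3C in these columns.

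### A. From unbounded minimizers to seeds

Given an instance and a vector $\bar a$ with $\sigma^2:=1-\|\bar a\|^2>0$, define

$$A_0=[\,A,\ \bar a+\sigma v_1,\ \dots,\ \bar a+\sigma v_N\,],$$

where $v_1,\dots,v_N$ are orthonormal vectors in new coordinates. For $u=(x,z)$ with $z\in\mathbb R^N$, the objective of $(A_0,b,\gamma)$ is

$$F_0(u)=\gamma\rho(u)+\tfrac12\|Ax+(e^\top z)\bar a-b\|^2+\tfrac12\sigma^2\|z\|^2.$$

**Definition 2.** A *seed of level $g$* is a sequence of instances in $\mathcal P(\mu,g)$ with $\|b\|=1$ and bounded $\gamma$, each equipped with a feasible point $x^*\ne0$ and a vector $\bar a$. With $w=b-Ax^*$, we require that for some positive sequence $\zeta\to0$:

- (S1) $\|\bar a\|^2\le\mu+\zeta$ and $\|A^\top\bar a\|_\infty\le\mu+\zeta$;
- (S2) $|\bar a^\top w-\lambda(x^*)|\le\zeta$;
- (S3) $\liminf\sigma^2>0$ and $\kappa(x^*)\le\sigma^2+\zeta$;
- (S4) $F_0(u)\ge F(x^*)-\zeta$ for every $N$ and every feasible $u$.

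We suppress the sequence index, and $o(1)$ refers to the limit along the sequence.

**Lemma 5.** *If $\mathcal P(\mu,g)$ is not bounded, then a seed of level $g$ exists.*

*Proof.* For each integer $M$, choose an instance with $\|b\|=1$ that violates Definition 1. By Theorems 1 and 2, we have $\gamma\le2\bar g$ for large $M$. If an instance has no minimizer, its minimizing sequences are unbounded. After passing to a subsequence, we are thus in one of the two cases below. In both, we verify (S4) by a random substitution in the spirit of Maurey's empirical method [19].

*Case 1: there are points with $F(x^*)\le\inf F+o(1)$ and $\|x^*\|\to\infty$.* Take $\bar a=0$. Since $\rho(x^*)$ is bounded, $\lambda(x^*)$ and $\kappa(x^*)$ tend to zero. Hence (S1)–(S3) hold.

Let $u=(x,z)$ be feasible. If $x=0$, then $F_0(u)\ge F(0)$. Otherwise, draw an index $I$ with $\Pr(I=i)=|x_i|/\|x\|_1$, and put

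$$x'=\frac{\|x\|_1}{\|x\|_1+\|z\|}\big(x+\|z\|\,\mathrm{sign}(x_I)e_I\big)\in\mathcal X.$$

Then $\mathbb Ex'=x$, $\mathbb E\|Ax'-Ax\|^2\le\|z\|^2$ and $\rho(x')\le\rho(u)$. Therefore $\inf F\le\mathbb EF(x')\le F_0(u)$, which proves (S4).

*Case 2: there are minimizers $x^*$ of bounded norm with $s=\|x^*\|_0\to\infty$.* Take $\bar a$ from Lemma 3. The quantity $\kappa(x^*)$ is bounded away from zero by (2), and bounded above by Lemma 3. Thus $\lambda(x^*)$ is bounded, and Lemma 3 gives (S1)–(S3).

For (S4), it suffices to consider $u=(x,z)\ne0$ with $F_0(u)\le F(0)$, so that $\rho(u)\le\rho_g$. Draw $I_1,\dots,I_N$ independently and uniformly from the support of $x^*$, and put

$$x'=x+\sum_lz_l\,\mathrm{sign}(x^*_{I_l})e_{I_l}\in\mathcal X.$$

Expanding the squares shows that

$$\mathbb E\|Ax'-b\|^2=\|A_0u-b\|^2,\qquad \mathbb E\,\big|\|x'\|^2-\|u\|^2\big|\le\frac{2\|x\|_1\|z\|_1+\|z\|_1^2}s\le\frac{\rho_g^2\|u\|^2}s.$$

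By Markov's inequality, $\|x'\|^2\ge(1-s^{-1/2})\|u\|^2$ with probability at least $1-\rho_g^2s^{-1/2}$. We always have $\|x'\|_1\le\|u\|_1$. Integrating $F(x^*)\le F(x')$ over this event gives

$$(1-\rho_g^2s^{-1/2})\,F(x^*)\le(1-s^{-1/2})^{-1/2}F_0(u).$$

This proves (S4), uniformly in $N$ and $u$. ∎

### B. Strong NP-hardness from a seed

**Theorem 3.** *Suppose that a seed of level $g'$ exists, and let $0<g<g'$.*

(i) *It is strongly NP-hard to decide whether the optimal value of a rational instance in $\mathcal P(\mu,g)$ is at most a given number. Unless P = NP, this class has no fully polynomial-time approximation scheme (FPTAS).*

(ii) *The support sizes and the dynamic ranges of minimizers in $\mathcal P(\mu,g)$ are unbounded.*

*Proof.* Put $y=Ax^*$. We discard finitely many members of the seed whenever necessary.

By (S4), $F(x^*)\le F(0)+\zeta$. Hence $\rho(x^*)$ is bounded and $\|w\|\le2$. By (S3) and (2), $\|x^*\|$ is bounded away from zero, so $\lambda(x^*)$ is bounded. Also, $\|y\|$ is bounded away from zero. Otherwise, along a subsequence, Lemma 1 would give $\rho(x^*)^2\ge2-o(1)$. We would then have $F(x^*)\ge\sqrt2\gamma+\frac12-o(1)$, contrary to $F(x^*)\le F(0)+\zeta$.

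*Step 1: creating quadratic growth.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)g'>(1+3\varepsilon)^2g$. Let $v_0$ be a unit vector in one more new coordinate, and set

$$\gamma_1=(1-\varepsilon)\gamma,\qquad b_1=b-\varepsilon w+\varepsilon v_0.$$

Then $\gamma_1>g\|b_1\|^2$. The objective $F_1$ of $(A_0,b_1,\gamma_1)$ satisfies

$$\begin{aligned}F_1(u)-F_1(x^*)&=\gamma_1\big(\rho(u)-\rho(x^*)\big)-(1-\varepsilon)w^\top(A_0u-y)+\tfrac12\|A_0u-y\|^2\\&=(1-\varepsilon)\big(F_0(u)-F(x^*)\big)+\tfrac\varepsilon2\|A_0u-y\|^2\\&\ge\tfrac\varepsilon2\|A_0u-y\|^2-\zeta.\end{aligned}\tag{6}$$

*Step 2: a profitable direction, with rational data.* Put $\theta=\zeta^{1/3}$ and

$$d=(1-3\theta^2/\mu)\bar a+\theta v_0.$$

By (S1), $\|d\|^2<\mu$ and $\|A^\top d\|_\infty<\mu$. By (S2),

$$\Delta:=d^\top(b_1-y)-\gamma_1/\|x^*\|=\varepsilon\theta+O(\theta^2)>0.$$

Define

$$\Psi(x,T)=\gamma_1\frac{\|x\|_1+|T|}{\|x\|}+\tfrac12\|Ax+Td-b_1\|^2,$$

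where the quotient is read as $1$ at $(0,0)$. Since $\Delta^2/\zeta\to\infty$, expanding the square and using (6) gives

$$\Psi(x^*,\Delta)\le F_1(x^*)-\tfrac12\Delta^2<F_1(x^*)-\zeta\le\inf_{x\in\mathcal X}\Psi(x,0).$$

Let $\Gamma$ be the Gram matrix of $[A,d,b_1]$. For small $\delta>0$, round $(1-\delta)\Gamma+\delta I$ to a symmetric rational matrix $\hat\Gamma$, with error at most $\delta^2$ in operator norm, keeping the unit diagonal of the $A$-block. Then $\hat\Gamma\succ(1-\delta)\Gamma$. By an $LDL^\top$ factorization and the four-square theorem, $\hat\Gamma$ is the Gram matrix of a rational matrix $[\hat A,\hat d,\hat b]$ with independent columns. Choose a rational $\hat\gamma\in[(1-\delta)\gamma_1,\gamma_1]$.

The corresponding function $\hat\Psi$ satisfies $\hat\Psi\ge(1-\delta)\Psi$, and it tends to $\Psi$ pointwise as $\delta\to0$. For each member of the seed, we can therefore fix $\delta\le\zeta$ and $\alpha>0$ such that $(\hat A,\hat b,\hat\gamma)\in\mathcal P(\mu,g)$, $\|\hat d\|^2<\mu$, $\|\hat A^\top\hat d\|_\infty<\mu$, and

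$$\hat\Psi(x^*,\Delta)+2\alpha\le\min\Big\{F_1(x^*),\ \inf_{x\in\mathcal X}\hat\Psi(x,0)\Big\}. \tag{7}$$

*Step 3: the construction.* Let $C\in\{0,1\}^{3q\times p}$ be the incidence matrix of an X3C instance, and put $H=C-ee^\top/q$. Each column $H_i$ has squared norm $3-3/q$. Fix a rational $\eta>0$ with $3\eta^2\le\min\{\zeta,(\mu-\|\hat d\|^2)/2\}$. For an integer $R\ge2$, append to $\hat A$ the $pR$ columns

$$\begin{pmatrix}\hat d\\ \eta H_i\\ \hat\sigma\,e_i\otimes(e_l-e/R)\end{pmatrix},\qquad 1\le i\le p,\quad 1\le l\le R.$$

The choice $\hat\sigma^2=\frac R{R-1}\big(1-\|\hat d\|^2-\eta^2(3-3/q)\big)$ makes them unit vectors. Write $u=(x,z)$, $\beta_i=\sum_lz_{il}$ and $T=\sum_i\beta_i$. The new objective is

$$\hat F(u)=\hat\gamma\rho(u)+\tfrac12\|\hat Ax+T\hat d-\hat b\|^2+\tfrac{\eta^2}2\|H\beta\|^2+\tfrac{\hat\sigma^2}2\Big(\|z\|^2-\frac{\|\beta\|^2}R\Big). \tag{8}$$

The inner product of two distinct new columns differs from $\|\hat d\|^2$ by at most $3\eta^2+2/R$. We take $R\ge R_0$, where $R_0$ depends only on the member of the seed and satisfies

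$$R_0\ge\max\big\{4/(\mu-\|\hat d\|^2),\ 1/\zeta,\ 1/\alpha,\ 2\rho_g^2\big\}.$$

The new instance then lies in $\mathcal P(\mu,g)$.

On the set $\{\hat F\le\hat F(0)\}$, formula (8) bounds $x$, $T$ and $\|z\|^2-\|\beta\|^2/R$. Moreover, $\|\beta\|^2/R\le\rho_g^2\|u\|^2/R\le\|u\|^2/2$ there. Hence minimizers exist, and their norms are bounded by a constant that depends only on the member of the seed.

Let $E^*$ be the infimum of

$$E(x,T)=\hat\gamma\frac{\|x\|_1+|T|}{\sqrt{\|x\|^2+T^2/(qR)}}+\tfrac12\|\hat Ax+T\hat d-\hat b\|^2$$

over $(x,T)\ne0$, with $(x,T)\ge0$ in the nonnegative model. If an exact cover exists, spreading $T$ evenly over its $qR$ columns gives $\hat F=E(x,T)$. In that case $\min\hat F\le E^*$.

Call a minimizer $u$ *low* if $\hat F(u)\le E^*+R^{-2}$. We will show that a low minimizer yields an exact cover. Since $E^*\le\hat\Psi(x^*,\Delta)$, inequality (7) shows that a low minimizer satisfies

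$$\hat F(u)+\alpha\le\min\Big\{F_1(x^*),\ \inf_{x\in\mathcal X}\hat\Psi(x,0)\Big\}. \tag{9}$$

In particular, $z\ne0$.

*Step 4: low minimizers are constant on each block.* Let $\hat\lambda$ and $\hat\kappa$ be the quantities (2) for the new instance at $u$. We claim that, for every sufficiently late member of the seed, all low minimizers satisfy

$$\hat\kappa<\hat\sigma^2, \tag{10}$$

whatever the X3C instance and whatever $R\ge R_0$.

Suppose otherwise, and choose counterexamples along a subsequence. Take $N=pR$. The Gram matrix of the new columns, $\hat A$ and $\hat b$ agrees entrywise, up to a uniform $o(1)$, with that of the corresponding columns of $[A_0,b_1]$. Also, $\hat\sigma^2=\sigma^2+o(1)$ and $\hat\gamma=\gamma_1+o(1)$.

Since $\rho(u)\le\rho_g$ and $\hat\kappa\ge\hat\sigma^2$, condition (S3) and (2) show that $\|u\|_1$ is bounded along the subsequence. Therefore, by (9),

$$F_1(u)=\hat F(u)+o(1)\le F_1(x^*)+o(1).$$

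The last line of (6) gives $\|A_0u-y\|\to0$. The first line then gives $\rho(u)\le\rho(x^*)+o(1)$.

Since $\sigma\|z\|\le\|A_0u-y\|$, we have $\|z\|\to0$. Since $\|u\|_1\ge\|A_0u\|=\|y\|+o(1)$, the norm $\|u\|$ is bounded away from zero. Thus $\hat\kappa$ is bounded. Applying Lemma 2(i) at a nonzero entry $z_j$, and then (S2), we find

$$\hat\lambda\le\big|(\bar a+\sigma v_j)^\top(b_1-y)\big|+o(1)=(1-\varepsilon)\lambda(x^*)+o(1).$$

Now (2) and (S3) give

$$\hat\kappa\le(1-\varepsilon)\kappa(x^*)+o(1)\le(1-\varepsilon)\sigma^2+o(1).$$

This contradicts $\hat\kappa\ge\hat\sigma^2$ and proves (10).

From now on, fix one such member of the seed. Constants may depend on it, but not on the X3C instance or on $R$.

For a low minimizer, Lemma 2(i) at the column $(i,l)$ reads

$$c_i\in(\hat\sigma^2-\hat\kappa)z_{il}+\hat\lambda\,\partial\varphi(z_{il}),$$

where $c_i$ does not depend on $l$. By (10), the right-hand side is strictly monotone in $z_{il}$. Hence $z_{il}=\beta_i/R$ for all $l$.

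*Step 5: recovering a cover.* Let $u$ be a low minimizer and put $r=\|u\|$. Step 4 gives $\|z\|^2\le\rho_g^2r^2/R$, so $\|x\|=r(1-O(1/R))$. By (8),

$$\hat F(u)\ge\hat\Psi(x,0)-O(|T|+1/R).$$

For large $R$, inequality (9) therefore bounds $|T|$ away from zero. Since $|T|\le\rho_gr$, the numbers $|T|$, $r$, $\|x\|$ and $r':=(\|x\|^2+T^2/(qR))^{1/2}$ all lie between positive constants. Direct subtraction gives

$$R^{-2}\ge\hat F(u)-E(x,T)=\frac{\hat\gamma(\|\beta\|_1-|T|)}r+\frac{\eta^2}2\|H\beta\|^2+\frac{\hat\gamma(\|x\|_1+|T|)}{rr'(r+r')}\cdot\frac{T^2/q-\|\beta\|^2}R. \tag{11}$$

The last term is $O(1/R)$. The first two terms are nonnegative, so they are also $O(1/R)$.

Put $\chi=q\beta/T$, so that $e^\top\chi=q$ and $H\chi=C\chi-e$. Then $\|C\chi-e\|_\infty$ and the total magnitude of the negative entries of $\chi$ are both at most some $\omega=O(p/\sqrt R)$. It follows that $-\omega\le\chi_i\le1+2\omega$. Hence $\chi_i(1-\chi_i)\ge-3\omega$ when $\omega\le1/4$.

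On the other hand, the last term of (11) is at most $R^{-2}$, so

$$\sum_i\chi_i(1-\chi_i)=\frac{q^2}{T^2}\Big(\frac{T^2}q-\|\beta\|^2\Big)\le O(p^2/R).$$

Consequently, every $\chi_i$ is within $O(p^2/\sqrt R)$ of $\{0,1\}$. Choose $R=R_1p^6$, with $R_1\ge R_0$ an integer constant so large that this distance is less than $1/(2p)$ and $\omega\le1/4$. The rounded vector $\bar\chi\in\{0,1\}^p$ satisfies $\|C\bar\chi-e\|_\infty<1$, so it is an exact cover.

*Step 6: conclusion.* We have shown that $\min\hat F\le E^*$ if an exact cover exists, and that $\min\hat F>E^*+R^{-2}$ otherwise. The function $E$ has a fixed number of variables. We can therefore compute, in polynomial time, the least integer multiple of $R^{-2}/2$ that is at least $E^*$. This number separates the two cases.

To make the matrix rational, write $\hat\sigma^2$ as a sum of four rational squares, and replace the third block of each new column by four correspondingly scaled copies. The numerator and denominator of $\hat\sigma^2$ are polynomially bounded, so exhaustive search finds these squares. All data then have polynomially bounded magnitudes and a polynomially bounded common denominator. Since $\min\hat F\le\hat F(0)=O(1)$, the relative gap is inverse polynomial. This proves (i).

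Finally, fix an instance with an exact cover and let $R\to\infty$. Every minimizer is low. By Steps 4 and 5, it has at least $R$ nonzero entries of size $O(1/R)$, while $\|x\|_\infty$ is bounded away from zero. This proves (ii). ∎

### C. The dichotomy

**Theorem 4.** *For every $\mu\in(0,1]$, we have $0<g_c(\mu)<\infty$, and the following hold.*

(i) *For each fixed $g>g_c(\mu)$, an exact algebraic minimizer of every rational instance in $\mathcal P(\mu,g)$ can be computed in polynomial time.*

(ii) *For each fixed $g\in(0,g_c(\mu))$, the class $\mathcal P(\mu,g)$ is strongly NP-hard and has no FPTAS unless P = NP. Its minimizers have unbounded support sizes and dynamic ranges.*

*Proof.* The first claim follows from (5) and Theorem 2.

The classes shrink as $g$ grows, so in case (i) the class is bounded with some constant $M$. For each of the $O(n^M)$ index sets of size at most $M$, restrict $F$ to the vectors supported in that set. This gives a semialgebraic problem in a fixed number of variables. In polynomial time, we can decide whether it has a minimizer and compute one if it does. The best of these points solves (1).

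In case (ii), choose $g'\in(g,g_c)$ and apply Lemma 5 and Theorem 3. ∎

## V. The Value of the Critical Weight

We now complement Theorem 2 with explicit seeds. They yield the same formula, with $t^2$ restricted to integers.

**Theorem 5.** *For every integer $k$ with $4\le k<K$, we have $g_c(\mu)\ge1/f(\sqrt k)$.*

*Proof.* Put $\nu=\sqrt k$. Take $A$ from (4), and let $v$ be a unit vector orthogonal to its columns. Set

$$\ell=\nu\min\big\{h_kB(\nu),\sqrt{\mu h_k}\big\},\qquad \gamma=\ell\nu,\qquad b=Ae+\frac{\ell}{\sqrt\mu}v,\qquad x^*=e,\qquad \bar a=\sqrt\mu\,v.$$

Then

$$\frac{\|b\|^2}\gamma=\frac{h_k\nu}\ell+\frac\ell{\mu\nu}\le f(\nu).$$

Indeed, as a function of $\ell$, the middle expression equals $f(\nu)$ at $\nu h_kB(\nu)$ and is smallest at $\nu\sqrt{\mu h_k}$. By Theorem 3(ii), it suffices to show that these data, rescaled to $\|b\|=1$, form a constant seed. We verify (S1)–(S4) with no error term.

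Since $1+\mu<k/(k-1)$ and $\nu\ge2$, we have $\nu B(\nu)\le\nu/(2\nu-2)\le1$. Hence

$$\ell\le h_k\le1-\mu=\sigma^2.$$

Moreover, $\lambda(e)=\kappa(e)=\bar a^\top w=\ell$. This gives (S1)–(S3).

For (S4), note that $F(e)=\gamma\nu+\frac12\|b\|^2-\frac12kh_k$. The matrix $A_0$ has unit columns and coherence $\mu$, and $\|A_0^\top b\|_\infty=h_k$. Lemma 4 thus gives $F_0(u)\ge F(e)$ whenever $\rho(u)\le\nu$.

It remains to treat the multiples of a unit vector $u=(x,z)$ with $\rho=\rho(u)>\nu$. Put $T=e^\top z$ and $\tau=\min\{|T|,\rho-\nu\}$. From $\|x\|_1\le\nu$, $\|x\|_1+|T|\le\rho$ and $\ell\le h_k$, we get

$$|b^\top A_0u|\le h_k\|x\|_1+\ell|T|\le h_k\nu+\ell\tau.$$

We also have

$$\|A_0u\|^2=\|Ax\|^2+\mu T^2+(1-\mu)\|z\|^2\ge h_k+\mu\tau^2.$$

Since $\ell^2\le\mu kh_k$, it follows that

$$\frac{(b^\top A_0u)^2}{\|A_0u\|^2}\le\frac{(h_k\nu+\ell\tau)^2}{h_k+\mu\tau^2}\le kh_k+2\ell\nu\tau\le kh_k+2\gamma(\rho-\nu).$$

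Hence every nonzero multiple of $u$ has objective value at least

$$\gamma\rho+\tfrac12\|b\|^2-\tfrac12kh_k-\gamma(\rho-\nu)=F(e).$$

This proves (S4). ∎

**Theorem 6.** *The critical weight has the following values.*

(i) *For $\mu\in\{1,\frac12,\frac13,\frac14,\frac15,\frac16\}$,*

$$g_c(\mu)=\bar g(\mu)=g_0(\mu)=\frac{\mu+\sqrt{\mu+\mu^2}}2.$$

(ii) *The equality $g_c(\mu)=\bar g(\mu)$ also holds along a sequence of coherences tending to zero.*

(iii) *As $\mu\to0$, we have $g_c(\mu)=(1-O(\mu^2))\,\bar g(\mu)\sim\sqrt{\mu/3}$.*

*Proof.* The identity

$$f(t)=\frac{1+\mu}2\Big(\frac Kt+\frac K{t^2}-t-1\Big)+\frac2{1+\mu}\Big(t-1+\frac1{t+1}\Big)$$

shows that $f$ is strictly convex. Its minimizer $t_\mu$ on $[1,\sqrt K]$ is therefore unique and continuous in $\mu$.

(i) Differentiation gives

$$f'(\sqrt K)=\frac{\sqrt K(K-6)-(K-4)}{\sqrt K(K-1)},$$

which is negative for $K=2,\dots,7$. For these values, $t_\mu=\sqrt K$ and $\bar g=g_0$. Theorem 2 and (5) complete the proof.

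(iii) For fixed $a>0$, we have $f'(a\sqrt K)\to\frac32-\frac1{2a^2}$ as $\mu\to0$. By convexity, $t_\mu\sim\sqrt{K/3}$. Hence $f(t_\mu)\sim\sqrt{3K}$ and $\bar g\sim\sqrt{\mu/3}$.

For small $\mu$, the integer $k=\lceil t_\mu^2\rceil$ satisfies $4\le k<K$ and $\sqrt k-t_\mu=O(\sqrt\mu)$. We have $f'(t_\mu)=0$, and $f''=O(\sqrt\mu)$ on $[t_\mu,\sqrt k]$. Thus

$$f(\sqrt k)=f(t_\mu)+O(\mu^{3/2})=(1+O(\mu^2))f(t_\mu).$$

Theorems 2 and 5 give the claim.

(ii) The continuous function $t_\mu^2$ equals $7$ at $\mu=1/6$ and tends to infinity as $\mu\to0$. It therefore takes each integer value $k\ge8$ at some $\mu_k$, and $\mu_k\le1/(k-1)$ because $k\le K$. At $\mu_k$, the upper bound of Theorem 2 is matched by Theorem 5 if $k<K$, and by (5) if $k=K$. ∎

**Example 2.** For $\mu=0.01$, we have $t_\mu^2\approx45.8$. Theorem 2 and Theorem 5 with $k=46$ give $g_c\approx0.06096$, whereas $g_0\approx0.05525$. The model has three regimes.

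| Range of $g$ | Norm of minimizers | Support size | Complexity |
|---|---|---|---|
| $g<g_0$ | unbounded | unbounded | strongly NP-hard |
| $g_0<g<g_c$ | bounded | unbounded | strongly NP-hard |
| $g>g_c$ | bounded | bounded | polynomial |

For $\mu=1$, the middle regime disappears. By Remark 2, the problem then passes directly from selecting a single column to being strongly NP-hard, at $g=(1+\sqrt2)/2$.

## VI. Discussion and Conclusion

For every coherence level, the weight at which dimension-free bounds on $L_1/L_2$ minimizers fail is also the weight at which the model becomes strongly NP-hard. Unless P = NP, no polynomial-time method therefore has a lower threshold than enumeration of small supports. A norm bound alone does not give tractability: for small $\mu$, it persists down to about $\sqrt\mu/2$, while hardness already begins at about $\sqrt{\mu/3}$.

The algorithm and the reduction are stated for fixed $\mu$ and $g$. The exponent supplied by Theorem 2 grows as $\mu\to0$ or as $g\downarrow\bar g$. We have not settled the complexity at $g=g_c(\mu)$ itself. For coherences outside Theorem 6(i) and (ii), we have only upper and lower estimates of $g_c(\mu)$, and we do not know whether its value is the same for $\mathbb R^n$ and $\mathbb R^n_+$.
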